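# Max-Product Networks: The Price of Hard EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep sum-product networks (SPNs) were first learned successfully by hard EM, which scores each example by its best explanation instead of the sum of all of them. How much larger must a network be to make up for the explanations it ignores? We show that the answer follows a cube-root law. For every polynomial-size SPN over $n$ variables and every $b\ge\mathrm{polylog}(n)$, there is an SPN of size $2^{O(b)}$ whose max-product value loses an average of only $\tilde O(1+n/b^3)$ bits of log-likelihood. The classical argument gives $n/b$. In particular, size $\exp(\tilde O(n^{1/3}))$ brings the total loss down to $O(\log^2 n)$ bits, and the guarantee extends to data that no small SPN fits. We then prove that no architecture and no choice of weights can improve the exponent 3. The same proof gives SPNs of nearly linear size against which every polynomial-size max-product network loses $n/\mathrm{polylog}(n)$ bits.

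## 1 INTRODUCTION

A model with hidden variables assigns an example $x$ the probability $\sum_y P(x,y)$, where $y$ ranges over its possible explanations. Maximum-likelihood learning works with this sum. Hard EM works with the largest term, $\max_y P(x,y)$. When Poon and Domingos [19] introduced sum-product networks, they found that the updates of gradient descent and EM faded with depth. Hard EM, applied to a large dense architecture, allowed them to train dozens of layers. They also used the resulting max-product computation to complete images, and related it to max-pooling.

Replacing the sum by its largest term has well-known drawbacks. First, it penalizes models in which an example has several plausible explanations [12]. Second, it can bias the parameters even with unlimited data [14]. Third, a deep model has exponentially many explanations, so the best one may carry an exponentially small share of the probability. All three are statements about a fixed model, however. A distribution can be represented by many networks, and a larger network may concentrate the probability of each example on fewer explanations. A complete table of states has no ambiguity at all. We would like to know the exchange rate: how much of the lost likelihood can be bought back with size?

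Our starting point is that *a network can remove ambiguity without resolving it, provided it can predict how much there is*. Think of a network of size $2^b$ as a sampler with $b$ bits of memory. It can treat $b$ variables as a single one, which leaves about $n/b$ hidden choices. This is the classical bound [16]. It can also discard explanations at random and increase the weights of the rest, so that each example keeps only a few. To do this it must know the number of explanations to within a factor of about $2^b$. The logarithm of this number turns out to be predictable, except for an error that behaves like a random walk. The walk takes $b^2$ steps to move a distance $b$, and each step covers $b$ variables. The network therefore needs a correction only once every $b^3$ variables.

We turn this into a construction that applies to every SPN. We then show that it is essentially optimal, by exhibiting distributions whose log-likelihood fluctuates in a way that no network of size $2^b$ can follow. Together the two results determine the worst-case price of the hard EM objective, up to polylogarithmic factors.

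## 2 MAX-PRODUCT NETWORKS

We consider $n\ge2$ Boolean variables. Logarithms are in base 2, and $P(x_V)$ denotes the marginal probability of the values that $x$ gives to the set of variables $V$.

An SPN is a rooted directed acyclic graph of weighted sums and products, with indicators at the leaves. Throughout, SPNs are complete (the children of a sum have equal scopes) and decomposable (the children of a product have disjoint scopes). The weights at each sum node are non-negative and add to 1, and the root has all $n$ variables in its scope. An SPN $S$ then computes a distribution $S(x)$. Its size $s$ is its number of edges, and $\tilde O$ hides factors polylogarithmic in $s$.

An *explanation* of $x$ starts at the root, follows one child of each sum and all children of each product, and ends in indicators that are true in $x$. Its probability is the product of the weights it uses, and $S(x)$ is the total probability of the explanations of $x$.

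**Definition 1** *The* max-product value $\hat S(x)$ *is the value of $S$ when each weighted sum is replaced by a weighted maximum. Equivalently, it is the largest probability of an explanation of $x$.*

**Definition 2** *The* hard divergence *of an SPN $Q$ from a distribution $P$ is*
$$\hat D(P\|Q)=\sum_x P(x)\log\frac{P(x)}{\hat Q(x)}.$$

Batch hard EM is coordinate descent on $\hat D(P\|Q)$, with $P$ the distribution of the data. Since $\hat Q\le Q$, the hard divergence is at least the Kullback-Leibler divergence $D(P\|Q)$.

For example, let $S=\frac12x_1(\frac12x_2+\frac12\bar x_2)+\frac12(\frac12x_1+\frac12\bar x_1)x_2$. The state $(1,1)$ has two explanations, each of probability $1/4$, so $\hat D(S\|S)=1/2$. A table $Q$ for the same distribution has $\hat D(S\|Q)=0$.

Both of our proofs use a sequential form of SPNs.

**Definition 3** *A* chain *has layers of states $H_0,\ldots,H_n$, with a single state in the first and last layers. Each $h\in H_i$ has a scope $V(h)$ consisting of $i$ variables. A transition leads from $h\in H_{i-1}$ to some $h'\in H_i$ with $V(h)\subset V(h')$, and emits a value for the new variable. The probabilities of the transitions out of each state add to 1. The* width *of the chain is $\max_i|H_i|$.*

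A *run* is a sequence of $n$ consecutive transitions. Different runs may emit the variables in different orders. For a chain $C$, we write $C(x)$ and $\hat C(x)$ for the total and the largest probability of the runs that emit $x$.

For an interval of steps $I=(i,j]$ and states $h\in H_i$, $h'\in H_j$, let $A_I(h,h',x)$ be the probability that the chain, started at $h$, reaches $h'$ while emitting values that agree with $x$. This depends on $x$ only through the variables $V_I=V(h')\setminus V(h)$. We omit the arguments when a run determines them.

**Lemma 1** *For every SPN $S$ of size $s$ there is a chain $C$ of width $s^{O(\log n)}$ with $C=S$ and $\hat C\ge\hat S$. For every chain $C$ of width $k$ there is an SPN $S$ of size $O(nk^2)$ with $S=C$ and $\hat S=\hat C$.*

*Proof.* Make all products binary, and sample from $S$ using a stack that initially holds the root. A sum node on top is replaced by a random child. A product node is replaced by its two children, with the one of smaller scope on top. A leaf is removed and emitted.

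The states of $C$ are the initial stack and the stacks that follow an emission. The scopes on a stack partition the variables not yet emitted, and each is at least as large as all those above it combined. A stack therefore has at most $1+\log n$ entries, which bounds the width. Each explanation gives a run of at least the same probability.

For the converse, create a sum node for each non-final state. Give it one child for each transition, namely the product of the emitted indicator and the node of the next state (or just the indicator, at the last step). □

We may also build a chain with arbitrary non-negative transition weights and normalize it afterwards. Let $m(h)$ be the total weight of the completions from $h$, and multiply each transition from $h$ to $h'$ by $m(h')/m(h)$. (States with $m(h)=0$ are then never reached.) This divides the weight of every run by the total weight of all runs.

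## 3 REPLACING SUMS BY MAXES

**Theorem 1** *There is a constant $c_0$ such that, for every SPN $S$ of size $s$ and every integer $b\ge c_0\log^4s$, there is an SPN $Q$ of size $2^{O(b)}$ with the following properties.*

*(a) For every distribution $P$ and every $0<\gamma\le1$,*
$$\hat D(P\|Q)\le(1+\gamma)\,D(P\|S)+O(\log^2s)+\tilde O\!\left(\frac{n}{\gamma b^3}\right).$$

*(b) For every $x$ with $S(x)>0$, $\ \log\big(S(x)/\hat Q(x)\big)\le O(\log^2s)+\tilde O(n/b^2)$.*

*The graph of $Q$ depends only on $b$ and the graph of $S$.*

*Proof.* If $b>n$, let $Q$ be a table. Otherwise, convert $S$ to a chain of width $k$ and let $\ell=\lceil\log(8kn)\rceil=O(\log^2s)$. We choose $c_0$ so that $\ell^2\le b$.

*Step 1: Measuring ambiguity.* Let $T$ be the least power of two that is at least $n/b$. Divide the $n$ steps into $T$ nonempty *stages* of at most $b$ steps each. In this proof we look only at the states between stages. All intervals are dyadic intervals of stages, and $|I|$ is the number of stages in $I$.

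For an interval $I$ with halves $I'$ and $I''$, define
$$a_I=\log\frac{A_I}{A_{I'}A_{I''}}\ \ge 0.$$
Thus $2^{-a_I}$ is the posterior probability of the middle state of $I$, given its two end states and $x$. The middle state has at most $k$ values, so the posterior probability that $a_I>\ell$ is at most $k2^{-\ell}\le1/(8n)$. Fewer than $n$ intervals have two halves. Hence, for every $x$,
$$a_I\le\ell\ \text{ for all } I,\quad\text{with posterior probability at least }7/8. \tag{1}$$
The same holds for the subintervals of any $J$ if we also condition on the end states of $J$.

Let $c_I$ be the expectation of $\min(a_I,\ell)$ given only the two end states of $I$, with the values in between generated by the chain. (Let $c_I=0$ for impossible pairs of end states.) This is our prediction of $a_I$, and it does not depend on $x$.

Fix an interval $J$. List its subintervals of length at least two as $I_1,\ldots,I_u$, in depth-first order, with parents before children and left before right. Here $u=|J|-1$. Write $a_p$ and $c_p$ for $a_{I_p}$ and $c_{I_p}$, and consider the event
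$$\Big|\sum_{p'\le p}\big(c_{p'}-\min(a_{p'},\ell)\big)\Big|\le b\quad\text{for all }p\le u. \tag{2}$$
Given end states and an $x$ with $A_J>0$, we call $J$ *regular* if (2) has posterior probability at least $1/2$. Note that $J$ is always regular if $|J|\le b/\ell$.

*Step 2: Filters.* A filter for $J$ is a weighted procedure that is given the end states of $J$ and emits the variables $V_J$. It is specified by an integer $\delta\in[-b,b]$, independent uniformly random functions $f_1,\ldots,f_{u+1}$ into a set of size $R=2^{2b+3\ell}$, and independent uniform numbers $U_p(r)\in[0,1]$. It proceeds as follows.

1. Choose a seed $r_0\in\{1,\ldots,2^b\}$, with weight $2^{-b}$.
2. Traverse $J$ depth first. On reaching $I_p$, choose its middle state, with weight 1, among those whose scope lies between the scopes of its end states. Let $r_p$ be the value of $f_p$ on $r_{p-1}$ and these three states. Multiply the weight by $2^{c_p}$ if $U_p(r_p)\le2^{-c_p}$, and by zero otherwise.
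3. On reaching a single stage $I$, choose the values of its variables, multiply the weight by $A_I$, and emit them in order of index.
4. Finally, make one more test as in 2, with $r_{u+1}=f_{u+1}(r_u)$ and $c_{u+1}=b+\delta$. We set $a_{u+1}=0$.

Let $\omega$ denote a choice of seed and middle states, and let $W(\omega)$ be the product of its $u+1$ test factors. Then $E\,W(\omega)=1$. The expected total weight with which the filter emits $x_{V_J}$ is therefore exactly $A_J$.

We claim that if $J$ is regular, then for some $\delta$ the following holds with probability at least $1/(32n^2)$: a single choice $\omega$ emits $x_{V_J}$ with weight at least $A_J/2$.

Let $\pi$ be the distribution in which the seed is uniform and the middle states follow the posterior. Put $\sigma_p=\sum_{p'\le p}(c_{p'}-a_{p'})$. By (1) and (2), with $\pi$-probability at least $3/8$ we have $a_p\le\ell$ and $|\sigma_p|\le b$ for all $p\le u$. Split this event according to the value of $\lfloor-\sigma_u\rfloor$, and let $\delta$ be the likeliest value. The resulting set $G$ has $\pi(G)\ge1/(8b)$, and on it $b-1<\sigma_{u+1}\le b$.

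The product of $A_I$ over the stages of $J$ is $A_J2^{-\sum_p a_p}$. So any $\omega\in G$ that passes all its tests has weight $A_J2^{\sigma_{u+1}-b}\ge A_J/2$.

We show by the second moment method that some $\omega\in G$ passes. Fix $\omega\in G$ and draw $\omega'$ from $\pi$, with registers $r'_p$. Let $\Pi_p$ be the product of $2^{c_{p'}}$, evaluated at $\omega$, over those $1\le p'\le p$ with $r_{p'}=r'_{p'}$. Tests on different register values are independent, so the average of $W(\omega)W(\omega')$ over the numbers $U$ is at most $\Pi_{u+1}$. Define
$$\psi_p=E\,\Pi_p,\qquad \phi_p=E\big[\Pi_p\,[r_p=r'_p]\big],$$
with expectations over $\omega'$ and the functions $f$. Then $\psi_0=1$, $\phi_0=2^{-b}$, and $\psi_p$ is nondecreasing.

The two inputs to $f_p$ coincide only if $r_{p-1}=r'_{p-1}$ and all three states agree. By the Markov property, the posterior of a middle state given the earlier choices depends only on the end states of its interval. So when $r_{p-1}=r'_{p-1}$, the inputs coincide with conditional probability at most $2^{-a_p}$. Distinct inputs give equal outputs with probability $1/R$. Hence
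$$\phi_p\le2^{c_p}\big(2^{-a_p}\phi_{p-1}+\psi_{p-1}/R\big),\qquad\psi_p\le\psi_{p-1}+\phi_p.$$
Unrolling the first inequality, and using $|\sigma_p|\le b$, $a_p\le\ell$ and $p\le n$, we get
$$\phi_p\le2^{\sigma_p}\big(2^{-b}+p\,2^{\ell+b}\psi_{p-1}/R\big)\le1+\psi_{p-1}/n.$$
Thus $\psi_p+n\le(1+1/n)(\psi_{p-1}+n)$, and $\psi_{u+1}\le4n$.

The random variable $\sum_{\omega\in G}\pi(\omega)W(\omega)$ therefore has mean $\pi(G)$ and second moment at most $4n\pi(G)$. It is positive with probability at least $\pi(G)/(4n)\ge1/(32n^2)$, which proves the claim.

*Step 3: The network.* For each $J$ and $\delta$, draw $200n^3$ independent filters. There are at most $2^{3n}$ combinations of an interval, end states and $x$. By a union bound, with probability greater than $1/2$ every regular combination has a filter in which a single choice has weight at least $A_J/2$.

The new chain works from left to right. At its current position it chooses a filter for an interval that starts there, with weight $1/(600n^5)$. There are at most $600n^5$ such filters. It then chooses the state at the right end of the interval, with weight 1, applies the filter, and repeats. The filters are independent and unbiased, so the expected total weight of all runs is at most 1. We can therefore fix the filters so that the total weight is at most 4 and the property in the previous paragraph holds.

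Between emissions the procedure remembers the name of the filter, the $O(\log n)$ states on the current branch of the traversal, the register, and at most $b$ pending values. This takes $O(b+\ell^2)=O(b)$ bits, and determines which variables have been emitted. Merging the choices made between two emissions into one transition preserves the total weight and cannot decrease the maximum. Normalize this chain and convert it to an SPN $Q$.

The memory states and their scopes are determined by $b$ and the graph of $S$. If we include every transition between nested scopes, with weight zero when unused, then so is the graph of $Q$.

*Step 4: The loss.* Take a run of the original chain that emits $x$ and has $a_I\le\ell$ for all $I$. Let $N$ be its number of irregular intervals. The maximal regular intervals tile the stages. Their proper ancestors are all irregular, so there are at most $N+1$ tiles, and the product of $A_J$ over the tiles is at least $S(x)2^{-\ell N}$. Using a successful filter on each tile gives
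$$\log\frac{S(x)}{\hat Q(x)}\le c\,\ell\,(1+N) \tag{3}$$
for an absolute constant $c$. For any $\tau>0$, at most $2T/\tau\le4n/(b\tau)$ intervals are longer than $\tau$. Taking $\tau=b/\ell$ and using (1) proves (b).

For (a), let the run be generated by the original chain. Each sum in (2) is the total of at most $\ell$ left-to-right partial sums, one for each interval length. Given the end states of all intervals of one length, the terms for that length are independent and have mean zero, and each lies in a range of size $\ell$. By Hoeffding's inequality, a union bound and Markov's inequality,
$$\Pr(J\text{ is irregular}\mid\text{end states of }J)\le4n\exp\!\Big(-\frac{2b^2}{|J|\,\ell^4}\Big).$$
Let $\tau=\gamma b^2/(c'\ell^6)$ for a large constant $c'$. For $|J|\le\tau$, this probability is at most $2^{-c\ell^2/\gamma}/n$.

Given their end states, the intervals of any one length $j\le\tau$ are irregular independently. The number $N_j$ of irregular ones therefore satisfies $E\,2^{c\ell^2N_j/\gamma}\le(1+1/n)^n<3$. By Hölder's inequality over the at most $\ell$ lengths, $N'=\sum_{j\le\tau}N_j$ satisfies $E\,2^{c\ell N'/\gamma}\le3$.

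Now put
$$\xi(x)=\log\frac{S(x)}{\hat Q(x)}-c\ell\Big(1+\frac{4n}{b\tau}\Big).$$
By (1) and (3), for every $x$ we have $\xi(x)\le c\ell N'$ with posterior probability at least $7/8$. Hence $E_S\,2^{\xi/\gamma}\le4$. For any $P$ with $D(P\|S)$ finite, Jensen's inequality gives
$$E_P\,\xi\le\gamma\big(D(P\|S)+\log E_S\,2^{\xi/\gamma}\big)\le\gamma D(P\|S)+2.$$
Since $\hat D(P\|Q)=D(P\|S)+E_P\log(S/\hat Q)$, we conclude that
$$\hat D(P\|Q)\le(1+\gamma)D(P\|S)+O\big(\ell+\ell^7n/(\gamma b^3)\big).\qquad\square$$

With $P=S$, the loss is $\tilde O(1+n/b^3)$ bits. Note that $Q$ is constructed without reference to the data, and one network serves for all $P$.

## 4 THE LIMITS OF MAX-PRODUCT NETWORKS

One might hope to remove the term $n/b^3$ by predicting the ambiguity better, or by using a different architecture altogether. We now show that this is impossible. The source of difficulty is the number of positions in which two independent strings agree. If each string has nearly full entropy, this number has a random component that cannot be written as a function of one string plus a function of the other.

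**Lemma 2** *Let $q\ge8$ and $d\le10^{-4}N$. Let $X$ and $Y$ be independent random strings of length $N$ over an alphabet of size $q$, neither of which takes any value with probability greater than $2^dq^{-N}$. Let $X'$ and $Y'$ be independent copies, let $Z(X,Y)$ be the number of positions in which $X$ and $Y$ agree, and let*
$$\Gamma=Z(X,Y)-Z(X',Y)-Z(X,Y')+Z(X',Y').$$
*Then $E\,\Gamma=0$, $\ E\,\Gamma^2\ge N/(2q)$, and $\Pr(|\Gamma|>v)\le4\cdot2^{2d+2N/q-v/2}$ for all $v$.*

*Proof.* The mean is zero by symmetry. Comparison with uniform strings gives $E\,2^{Z(X,Y)}\le2^{2d}(1+1/q)^N$. Since $|\Gamma|$ is at most twice the largest of its four terms, the tail bound follows from Markov's inequality.

For the variance, we reveal $X$ forwards and $Y$ backwards. Define
$$\Delta_af=E[f\mid X_{\le a},Y]-E[f\mid X_{<a},Y],\qquad \Delta'_af=E[f\mid X,Y_{\ge a}]-E[f\mid X,Y_{>a}].$$
Because $X$ and $Y$ are independent, the operators $\Delta_a\Delta'_{a'}$ are mutually orthogonal projections. Their sum maps $Z$ to $Z^\circ=Z-E[Z\mid X]-E[Z\mid Y]+EZ$. Replacing $Z$ by $Z^\circ$ leaves $\Gamma$ unchanged and makes its four terms uncorrelated. Therefore
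$$E\,\Gamma^2=4E(Z^\circ)^2\ge4\sum_aE(\Delta_a\Delta'_aZ)^2.$$

The operator $\Delta_a$ annihilates the agreements at positions before $a$, and $\Delta'_a$ annihilates those after $a$. Let $\mu$ be the distribution of $X_a$ given $X_{<a}$, and $\nu$ that of $Y_a$ given $Y_{>a}$. Then
$$\Delta_a\Delta'_aZ=[X_a=Y_a]-\mu(Y_a)-\nu(X_a)+\langle\mu,\nu\rangle.$$

By the chain rule, the expected divergences of the distributions $\mu$ from uniform add to at most $d$. By Pinsker's inequality, their average total variation distance from uniform is less than $0.01$. The same holds for $\nu$. So for a random $a$, with probability at least $0.8$ both are within $0.1$ of uniform.

In that case $X_a=Y_a$ with probability $\langle\mu,\nu\rangle\ge(\sum\min(\mu,\nu))^2/q\ge0.64/q$. When this happens, $\Delta_a\Delta'_aZ\ge1-2(1/q+0.1)\ge1/2$. Thus $E\,\Gamma^2\ge4N\cdot0.8\cdot0.16/q\ge N/(2q)$. □

**Theorem 2** *There is a constant $c$ with the following property. For all $n$, all $B\ge\log n$ and all integers $1\le K\le\lceil\log n\rceil$, there is a distribution $P$, computed by an SPN of size $n(2B)^{O(K)}$, such that every SPN $Q$ of size at most $2^B$ satisfies*
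$$\hat D(P\|Q)\ \ge\ \frac{n}{c\,B^{3+2/K}\log^cn}-1.$$

*Proof.* Let $\lambda=\lceil\log n\rceil$. By Lemma 1, we may take $Q$ to be a chain of width at most $2^b$, where $b$ is an integer depending only on $B$ and $n$, with $\lambda^2\le b=O(B\lambda)$. Set
$$t=10^6b,\qquad w=b^2\lambda^{21}.$$
Let $q=2^r$ be the least power of two such that $p=t/q$ is at most $\frac12(10^4w)^{-1/K}$, and set
$$m=100\,tr\lambda^2,\qquad L=\lceil w/p\rceil,\qquad M=\lfloor n/(Lm)\rfloor.$$
Then $Lp^{K+1}\le10^{-4}$. If $b\le n$, we also have $Lm=O(b^{3+2/K}\lambda^{O(1)})$.

If $n$ is bounded, or $b>n$, or $M=0$, the claimed bound is negative for a suitable $c$. We exclude these cases and prove that $\hat D(P\|Q)\ge M/2-1$.

*Step 1: The distribution.* Choose a $tr\times m$ matrix over $\mathbb F_2$ in which every nonempty sum of rows has between $(1-\frac1{4\lambda})\frac m2$ and $(1+\frac1{4\lambda})\frac m2$ ones. A random matrix has this property with positive probability, by Hoeffding's inequality. The rows and the all-ones vector are then linearly independent.

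Suppose a $j$-dimensional subspace of the row space vanishes on a set of columns $U$. Averaging $(-1)^{\text{entry}}$ over the subspace and over all columns gives $|U|/m\le2^{-j}+1/(4\lambda)$. Hence
$$\text{any set of at least } m/(2\lambda)\text{ columns has rank at least } tr-\log(4\lambda). \tag{4}$$

Divide the rows into $t$ matrices $G_1,\ldots,G_t$ of $r$ rows each, and define a distribution $P_0$ on $z\in\mathbb F_2^m$ as follows. Choose $F\subseteq\{1,\ldots,t\}$ with $|F|\le K$, with probability proportional to $q^{-|F|}$. Then choose $z$ uniformly among the vectors that have even parity and satisfy $G_az=0$ for all $a\in F$.

The distribution $P$ consists of $\lfloor n/m\rfloor$ independent *blocks* drawn from $P_0$, with any remaining variables uniform. A chain can generate it by remembering $F$ and at most $Kr+1$ partial sums. Its width is at most $2((t+1)q)^K$, which gives the stated size.

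Let $Z(z)$ be the number of $a$ with $G_az=0$. For even $z$, $P_0(z)$ is proportional to $\sum_{j\le K}\binom{Z(z)}j$. We use four properties of $P_0$.

- **(P1)** If $P_0(z)>0$ and $Z(z)\le K$, then $\log P_0(z)$ equals $Z(z)$ plus a constant.
- **(P2)** $P_0(z)\le2(t+1)^K2^{-m}$ for all $z$.
- **(P3)** $P_0(Z>K)\le4p^{K+1}$.
- **(P4)** If a block is divided into two nonempty parts, which are drawn independently from their marginals, the result has even parity with probability at most $5/8$.

The first two are immediate. For (P3), note that under the uniform distribution on even vectors the $G_az$ are independent and uniform, and $P_0$ has density at most $2^Z$ with respect to it. The probability is therefore at most $\binom t{K+1}(2/q)^{K+1}(1+1/q)^t\le4p^{K+1}$. For (P4), note that $F$ is empty with probability at least $e^{-p}\ge1/2$, and in that case the parity of each part is unbiased. So each parity has bias at most $1/2$, and the two agree with probability at most $(1+1/4)/2$.

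*Step 2: Typical examples.* For disjoint sets of variables $V$ and $V'$, let $\mathrm{cut}(V,V')$ be the number of blocks that lie in $V\cup V'$ and meet both sets. Call $x$ *typical* if the following three conditions hold.

- **(T1)** $A_I\le2^{5b}P(x_{V_I})$ for every interval of steps $I$ of $Q$ and every pair of end states.
- **(T2)** $P(x_{V_I})P(x_{V_{I'}})\le2^{7b-\mathrm{cut}(V_I,V_{I'})/2}\,P(x_{V_I\cup V_{I'}})$ for all adjacent intervals $I,I'$ and all end states with nested scopes.
- **(T3)** At most $M/10$ blocks have $Z>K$.

Under $P$, the ratio $A_I/P(x_{V_I})$ has mean at most 1, and there are at most $2^{4b}$ such ratios. By (P4), the ratio $P(x_{V_I})P(x_{V_{I'}})/P(x_{V_I\cup V_{I'}})$ has mean at most $(5/8)^{\mathrm{cut}}\le2^{-\mathrm{cut}/2}$, and there are at most $2^{6b}$ of these. By (P3), the expected number of blocks with $Z>K$ is at most $8MLp^{K+1}\le M/1000$. Markov's inequality shows that $x$ is typical with probability at least $0.9$.

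*Step 3: Good explanations must follow the likelihood.* For a run of $Q$ emitting $x$, let $Q_I$ be the product of its transition probabilities in $I$, and let
$$\Lambda_I=\log P(x_{V_I})-\log Q_I.$$
Divide the $n$ steps into $M$ fixed *windows*, each of length at least $Lm$. Call a window $J$ *tame* for a run if:

1. $A_I\le2^{5b}P(x_{V_I})$ for every interval $I\subseteq J$;
2. $|\Lambda_J|\le130b$;
3. $V_J$ contains at least $L/2$ whole blocks, and every whole block in it has $Z\le K$;
4. $\mathrm{cut}(V_I,V_{I'})\le300b$ whenever $J$ is divided into two intervals $I$ and $I'$.

Tameness depends only on the part of the run in $J$. We claim that if $x$ is typical and the run has $\Lambda_{(0,n]}\le M$, then at least half of the windows are tame.

Condition 1 follows from (T1). Since $Q_I\le A_I$, (T1) and (T2) also give
$$\Lambda_I\ge-5b,\qquad\Lambda_{I\cup I'}\ge\Lambda_I+\Lambda_{I'}+\tfrac12\mathrm{cut}(V_I,V_{I'})-7b. \tag{5}$$
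Let $\beta$ be the number of blocks that are not emitted within a single window. Applying (5) as we add the windows one at a time gives
$$\sum_J(\Lambda_J+5b)+\beta/2\le13bM,$$
and all terms on the left are non-negative. So at most $M/10$ windows have $\Lambda_J>125b$. The other windows satisfy conditions 2 and 4, by (5).

Also $\beta\le26bM$, so at most $27bMm$ variables fail to belong to a block that lies within one window. A window with fewer than $L/2$ whole blocks contains at least $Lm/2$ of these variables. There are thus at most $54bM/L\le M/10$ such windows. Finally, (T3) excludes at most $M/10$ more. This proves the claim.

*Step 4: Tame windows are unlikely under $Q$.* We now generate the run from $Q$ itself. We show that a window $J$ is tame with probability at most $1/100$, whatever its initial state.

Halve $J$ repeatedly, as evenly as possible, to obtain *cells* of depths $0,\ldots,\lambda$. Say that a block contained in $V_J$ *straddles* a cell if at least $m/(2\lambda)$ of its variables are emitted in each half of the cell. Every such block straddles some cell of depth less than $\lambda$. Otherwise, by always moving to the half with more of its variables, we would find more than $m/2$ of them in a single step. So in a tame window there is a depth at which at least $L/(2\lambda)$ blocks straddle a cell.

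Fix a depth. It suffices to show that $J$ is tame and has this many straddling blocks at that depth with probability $O(\lambda^{-2})$.

First reveal the states at the ends of all half-cells at this depth. They determine the straddling blocks. Assign each of these blocks to the first cell that it straddles, and call the variables that it has in that cell *free*. Next reveal the values of all other variables in $V_J$. Finally reveal, for each half-cell $I$, whether $A_I\le2^{5b}P(x_{V_I})$.

Given the states, the parts of the run in different half-cells are independent. Each further item that we reveal concerns only one half-cell, so they remain independent. We may assume that all the revealed inequalities hold, that at least $L/(2\lambda)$ blocks are assigned, and that no cell is assigned more than $300b$ of them. Otherwise the event we are bounding has already failed.

We next bound the conditional distribution of the free variables $U$ of a half-cell $I$. Let $\rho$ be the probability of passing from its first state to its last. Given these states, let $\theta(y)$ be the probability that its other variables take the values $y$ and its inequality holds. The free variables and the others belong to different blocks, so the conditional probability of any $x_U$ is at most
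$$\frac{2^{5b}P(x_U)P(y)}{\rho\,\theta(y)}.$$
There are at most $2^b$ last states, so $\rho<2^{-4b}$ with probability at most $2^{-3b}$. Summing over $y$, the probability that the inequality holds and $\theta(y)<2^{-3b}P(y)$ is also at most $2^{-3b}$. Thus, except with total probability $2n2^{-3b}=O(\lambda^{-2})$, the conditional distribution is at most $2^{12b}P(x_U)$ in every half-cell. We assume this from now on.

Consider a cell with $g\ge1$ assigned blocks. For each of these blocks $z$ and each $a\le t$, write $G_az$ as the contribution of the free variables in the left half plus the contribution of all other variables. Collect the first contributions in a string $X$ and the second in a string $Y$. These are independent strings of length $N=gt$ over $\mathbb F_2^r$, and $Z(X,Y)$ is the sum of $Z(z)$ over the $g$ blocks.

By (P2) and (4), neither string takes any value with probability greater than
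$$2^{12b}\big(8\lambda(t+1)^K\big)^gq^{-N}\le2^dq^{-N},\qquad d=12b+3\lambda^2g.$$
Since $d\le15bg\le10^{-4}N$, Lemma 2 applies.

By (P1), whenever $J$ is tame we have
$$\Lambda_J=\sum_{\text{cells}}Z(X,Y)-\sum_{\text{half-cells }I}\log Q_I+\text{constant}, \tag{6}$$
where the constant depends only on what has been revealed. Let $\mathcal L$ and $\mathcal R$ be the parts of the run in all the left halves and all the right halves. Let $\mathcal E(\mathcal L,\mathcal R)$ be the event that the right side of (6) is at most $130b$ in absolute value.

Take independent copies $\mathcal L'$ and $\mathcal R'$. By two applications of the Cauchy-Schwarz inequality, $\mathcal E$ holds for all four pairs with probability at least $\Pr(\mathcal E)^4$. In the alternating sum of (6) over these pairs, the terms $\log Q_I$ and the constant cancel. Hence
$$\Pr(\mathcal E)^4\le\Pr\Big(\Big|\sum_{\text{cells}}\Gamma\Big|\le520b\Big).$$

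The variables $\Gamma$ of different cells are independent and have mean zero. By Lemma 2, their total variance is
$$\sigma^2\ge\frac p2\cdot\frac L{2\lambda}\ge\frac{b^2\lambda^{20}}4.$$
Since $g\le300b$, Lemma 2 also gives $\Pr(|\Gamma|>v)\le n^{-5}$ for some $v=O(b\lambda^2)$. We always have $|\Gamma|\le2n$, so $\sum E|\Gamma|^3\le v\sigma^2+8/n$.

The Berry-Esseen theorem [10] states that the distribution function of $\sum\Gamma/\sigma$ is within $O(\sum E|\Gamma|^3/\sigma^3)$ of the standard normal one. Therefore $\Pr(\mathcal E)^4=O((b+v)/\sigma)=O(\lambda^{-8})$, as required. Summing over depths, $J$ is tame with probability $O(1/\lambda)$, which is at most $1/100$ for large $n$.

*Step 5: Conclusion.* By Step 4 and the Markov property, the runs with at least $M/2$ tame windows have total probability at most $2^M100^{-M/2}=5^{-M}$. By Step 3, they include the best run of every typical $x$ with $P(x)\le2^M\hat Q(x)$. These $x$ therefore have total probability at most $(2/5)^M\le0.4$ under $P$.

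So $\log(P(x)/\hat Q(x))>M$ with probability at least $1/2$. The negative part of this logarithm is at most $\hat Q(x)/P(x)$, whose mean is at most 1. Thus $\hat D(P\|Q)\ge M/2-1$. □

For constant $K$, the distribution $P$ has a polynomial-size SPN and the exponent $3+2/K$ can be made as close to 3 as we like. For $K=\lceil\log n\rceil$, it has an SPN of size $n^{O(\log n)}$ and the two theorems match: the best hard divergence attainable at size $2^B$ is $n/B^3$ up to polylogarithmic factors, for any $B$ between $\mathrm{polylog}(n)$ and $n^{1/3}/\mathrm{polylog}(n)$.

## 5 MAX-PRODUCT NETWORKS AND OTHER MODELS

The closest earlier result that we know is due to Merhav and Ephraim [16]. They observed that the best state sequence of a hidden Markov model loses at most the logarithm of the number of states per frame, which is negligible when frames are long. Applied to frames of $b$ variables, this gives a loss of $\tilde O(n/b)$, and reaches a polylogarithmic loss only at size $2^{n/\mathrm{polylog}(n)}$. Kearns et al. [12] analyzed the bias of hard assignments in clustering, and Lember and Koloydenko [14] studied corrections to it in hidden Markov models. These works hold the model fixed, while we optimize over all networks of a given size.

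Selective (or deterministic) SPNs [17] allow only one explanation per example, so for them $\hat Q=Q$. Imposing this condition can increase size exponentially, for both exact [6] and approximate [13] representation. Those lower bounds do not cover hard EM, which tolerates ambiguity and merely charges for it. Theorem 2 covers both, and so also bounds the ordinary likelihood of selective SPNs. Lower bounds for general SPNs, such as that of Martens and Medabalimi [15], concern distributions with no small SPN, whereas ours has one.

Hard divergence is the redundancy of a code that describes $x$ by naming an explanation. Bits-back coding [11] removes this redundancy, but its decoder must compute the posterior. Our filters achieve a similar effect with limited memory. They combine isolation by random hashing [22], which has also been used to reduce summation to optimization [9], with the finite register of a trellis source code [23]. The additional ingredient is the prediction of ambiguity from end states alone, which gives the third factor of $b$. The square-root bound in Theorem 1(b) is analogous to depth reduction for arithmetic circuits [1, 21]. Lemma 1 is a weighted version of known simulations by read-once branching programs [3, 20].

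The lower bound is related to the Gap-Hamming problem [5], where one shows that inner products cannot be concentrated on large rectangles. Revealing two inputs in opposite orders is a standard device in information complexity [2], and the four-copy inequality is a standard form of decoupling [8]. The inverse-square cost of confining a random walk is also behind the slow convergence of branching processes with a bounded population [4].

## 6 LEARNING WITH HARD EM

Theorem 1 gives a guarantee for the strategy of [19], which is to start from an oversized architecture and optimize the max-product value.

**Corollary 1** *For every SPN graph $\mathcal A$ of size $s$ there is an SPN graph $\mathcal A'$ of size $\exp(\tilde O(n^{1/3}))$ with the following property. For every distribution $P$, any $Q$ that minimizes the hard divergence over the weights of $\mathcal A'$ satisfies*
$$D(P\|Q)\le\Big(1+\frac1{\log n}\Big)\min_{S}D(P\|S)+O(\log^2s),$$
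*where $S$ ranges over the SPNs with graph $\mathcal A$.*

*Proof.* Apply Theorem 1(a) with $\gamma=1/\log n$ and with $b$ equal to $n^{1/3}$ times a sufficiently large polylogarithmic factor. Then use $D\le\hat D$. □

Theorem 2 shows that polynomial size cannot close the gap in the objective.

**Corollary 2** *There are distributions with SPNs of size $n\,\mathrm{polylog}(n)$ from which every polynomial-size SPN has hard divergence at least $n/\mathrm{polylog}(n)$, for large $n$. For every $0<\epsilon<1/3$, there are distributions with polynomial-size SPNs from which every SPN of size at most $2^{n^{1/3-\epsilon}}$ has hard divergence at least $n^{\epsilon}$, for large $n$.*

*Proof.* For the first statement, take $B=\log^2n$ and $K=1$ in Theorem 2. For the second, take $B=n^{1/3-\epsilon}$ and $K=\lceil1/\epsilon\rceil$. □

These results concern the objective of hard EM at its global optimum, with unlimited data. They do not show that the iterations find this optimum; the corresponding problem for grammars is NP-hard [7]. They also do not cover the variant in [19] that sums on the upward pass and maximizes on the downward pass.

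The lower bound leaves room for a network whose max-product value is poor and whose likelihood is good. The difference $\hat D(P\|Q)-D(P\|Q)$ is the expected negative log posterior probability of the best explanation. For the distributions in Corollary 2, any small network must therefore either fit badly or be very uncertain about its own hidden variables. This may be relevant to the finding of Peharz et al. [18] that ordinary EM often improves SPNs trained by hard EM.

## 7 CONCLUSION

Networks of size $2^b$ can replace sums by maxes at an average cost of about $n/b^3$ bits, and in general they can do no better. The cost comes from fluctuations in the number of explanations that a network with limited memory cannot follow. It is a vanishing amount per variable at quasi-polynomial size, and becomes polylogarithmic in total at size about $\exp(n^{1/3})$. Open questions include whether the bound $n/b^2$ for individual examples is optimal, what the exact logarithmic factors are at polynomial size, and whether hard EM can discover structures like our filters from data.
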